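\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\flip}{\operatorname{flip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\suchthat}{\,:\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{How Much Random Noise an Arbitrary Classifier Can Withstand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier can be vulnerable to small adversarial attacks and yet be almost unaffected by much larger random noise.
Sutton, Zhou, Tyukin, Gorban, Bastounis and Higham proved this for flat decision surfaces and for Lipschitz graphs of small slope.
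We prove it for every measurable classifier, with any number of classes, and find the exact range of noise sizes in which it holds.
Suppose that the data lie in a ball of radius $r$ in $\Real^n$, with density at most that of the uniform distribution on a ball of radius $\rho$.
If
\[
\epsilon>\delta\,\bigg(\frac{\sqrt{r^2+\delta^2}-\rho}{\sqrt{r^2+\delta^2}+\rho}\bigg)^{1/2},
\]
then it is exponentially unlikely in $n$ that a data point has margin at least $\epsilon$ and has its label changed by noise of size $\delta$.
If the inequality is reversed, this probability can tend to one.
For densities bounded by a constant multiple of the uniform density, a margin $\epsilon$ therefore protects against noise of size up to $\sqrt{2r\epsilon+\epsilon^2}$, and in this case we also find the exact exponential rate.
We further obtain the exact threshold for Lipschitz decision surfaces of every slope, and the threshold for data in a cube up to a constant factor.
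The upper bounds all follow from a sharp inequality for pairs of separated sets, which we prove using the heat flow.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The prediction of an accurate classifier can often be changed by a very small, carefully chosen modification of its input~\cite{szegedy}.
Random modifications several times larger usually leave the prediction unchanged.
Sutton et al.~\cite{sutton} call this the \emph{paradox of apparent stability}.
They document it on standard image benchmarks, and prove that it occurs when a linear classifier is applied to high dimensional data with a bounded density in a ball.

One half of the paradox, vulnerability, is known to follow from concentration of measure whatever the classifier~\cite{gilmer,fff,shafahi}.
The explanations of the other half depend on the shape of the decision surface.
It is assumed to be flat in~\cite{fawzi15}, to have very small curvature in~\cite{fawzi16}, and to be the graph of an $L$-Lipschitz function in the most general theorem on random perturbations in~\cite{sutton}.
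For $L\geq1$, that theorem only protects points which are too far from the surface for the noise to reach it.
Such hypotheses are hard to verify for a trained network.

For a single data point, some hypothesis of this kind is necessary, since a classifier might use one label on a small ball around the point and another label everywhere else.
We show that a classifier cannot behave like this at \emph{typical} points of a non-degenerate distribution.
Our results have the following features.
\begin{description}
\item[Arbitrary classifiers:] Destabilising random perturbations are exponentially rare at points whose margin exceeds an explicit threshold $\epsilon_*$. Nothing is assumed about the classifier beyond measurability (Theorem~\ref{thm:main}).
\item[Large noise:] The threshold is always smaller than the noise size $\delta$. In the data model of~\cite{sutton} it is asymptotically at most $\delta^2/(2r)$, where $r$ is the radius of the data.
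\item[Sharpness:] The threshold is exact, even when the density bound is allowed to grow exponentially with the dimension. For a constant density bound, the worst-case probability is determined to within a factor $O(n)$ (Theorem~\ref{thm:sharp}).
\item[Lipschitz surfaces:] The bound in~\cite{sutton} needs the data to lie at depth at least $L\delta$ below an $L$-Lipschitz decision surface. The depth actually required is $L\epsilon_*$ (Theorem~\ref{thm:lipschitz}).
\end{description}

After fixing notation in Section~\ref{sec:notation}, we state the bounds in Section~\ref{sec:results}, starting with data in a ball and moving on to general densities.
Section~\ref{sec:sharp} shows that the main bound cannot be improved.
Earlier work, including the origins of the method, is discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} lists what remains open.
The paper is theoretical, and the proofs are collected in the appendices.

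\section{Notation}\label{sec:notation}

We follow the conventions of~\cite{sutton} where possible. All sets and maps are Borel measurable.
\begin{itemize}
\item $\|x\|$ is the Euclidean norm, $\dist$ is Euclidean distance, and $\Ball^n_r(c)$ is the closed ball with centre $c$ and radius $r$. We write $\Ball^n_r$ when $c=0$.
\item A set $E\subset\Real^n$ has volume $|E|$ and indicator function $\Ind_E$, and $\cU(E)$ is the uniform distribution on it. We put $V^n=|\Ball^n_1|$.
\item A \emph{classifier} is a map $f$ from $\Real^n$ to a finite set of labels. Its \emph{margin} at $x$ is the size of the smallest adversarial attack,
\[
m_f(x)=\inf\{\|s\|\suchthat f(x+s)\neq f(x)\}.
\]
\item For a data distribution $\cD$, with data and noise sampled independently,
\[
\flip_{\epsilon,\delta}(f,\cD)=P\big(x\sim\cD,\ s\sim\cU(\Ball^n_\delta)\suchthat m_f(x)\geq\epsilon\text{ and }f(x+s)\neq f(x)\big).
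\]
This is zero for $\delta\leq\epsilon$, so only the case $\delta>\epsilon$ is of interest.
\end{itemize}

\section{The paradox for arbitrary classifiers}\label{sec:results}

Our benchmark is a flat decision surface.
For a unit vector $\nu$ and $0<u\leq\delta$,
\begin{equation}\label{eq:cap}
P\big(s\sim\cU(\Ball^n_\delta)\suchthat s\cdot\nu>u\big)\leq\frac12\Big(1-\frac{u^2}{\delta^2}\Big)^{\frac n2},
\end{equation}
because this cap lies in one half of the ball with centre $u\nu$ and radius $\sqrt{\delta^2-u^2}$.
Taking $u=\epsilon$ gives \cite[Theorem~1]{sutton}, which concerns a point at distance $\epsilon$ from a plane.
We shall see that, on average over the data, every decision surface satisfies a bound of this form with a reduced value of $u$.

\subsection{A small margin protects against much larger noise}

We use the data model of \cite[Definition~3]{sutton}, which is a form of the smeared absolute continuity (SmAC) condition of~\cite{gorban}.

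\begin{definition}[SmAC distribution]\label{def:smac}
Let $0<\rho\leq r$.
A distribution on $\Real^n$ is \emph{SmAC with radii $(r,\rho)$} if it has a density $p$ which vanishes outside some ball $\Ball^n_r(c)$ and satisfies
\[
p\leq\frac{1}{V^n\rho^n}=\frac{A}{V^nr^n},\qquad\text{where }A=(r/\rho)^n.
\]
\end{definition}

The number $A$ is the growth parameter of~\cite{sutton}.
If $A$ is fixed then $\rho=r-O(1/n)$.
Fixing $\rho<r$ instead gives a much larger class, in which the data may occupy an exponentially small part of the ball.
For noise of size $\delta$, define the \emph{critical margin}
\begin{equation}\label{eq:critical}
\epsilon_*=\delta\sqrt{\frac{R-\rho}{R+\rho}},\qquad\text{where }R=\sqrt{r^2+\delta^2}.
\end{equation}
The following is our main result. It is proved in \ref{app:upper}.

\begin{theorem}[Noise rarely destabilises any classifier]\label{thm:main}
Let $\cD$ be SmAC with radii $(r,\rho)$, and let $0<u<\epsilon<\delta$ satisfy
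\begin{equation}\label{eq:admissible}
(\delta^2-\epsilon^2)\sqrt{r^2+\delta^2+2ru}\leq\rho\,(\delta^2+\epsilon^2-2\epsilon u).
\end{equation}
Then every classifier $f$ satisfies
\[
\flip_{\epsilon,\delta}(f,\cD)\leq18\sqrt n\,\Big(1-\frac{u^2}{\delta^2}\Big)^{\frac n2}.
\]
A number $u\in(0,\epsilon)$ satisfying~\eqref{eq:admissible} exists if and only if $\epsilon>\epsilon_*$.
One such number, whenever it is positive, is
\begin{equation}\label{eq:explicit}
u=\epsilon-\frac{(\delta^2-\epsilon^2)(r+\epsilon-\rho)}{2\rho\epsilon}.
\end{equation}
\end{theorem}

For $\rho=r$ we have $\epsilon_*=\sqrt{r^2+\delta^2}-r\leq\delta^2/(2r)$, and~\eqref{eq:explicit} becomes
\begin{equation}\label{eq:u0}
u_0=\epsilon-\frac{\delta^2-\epsilon^2}{2r}.
\end{equation}
For any fixed $A$, \eqref{eq:explicit} equals $u_0-O(1/n)$.
Passing from a plane to an arbitrary decision surface thus costs $(\delta^2-\epsilon^2)/(2r)$ of margin, and the probability is exponentially small for every $\delta<\sqrt{2r\epsilon+\epsilon^2}$.
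The tolerated ratio $\delta/\epsilon$ is unbounded as the margin shrinks.
For example, take $r=\rho=1$, $\epsilon=0.005$ and $\delta=10\epsilon$ in the ImageNet input dimension $n=150{,}528$. The bound is then below $10^{-180}$.

Combining Theorem~\ref{thm:main} with the usual concentration argument for vulnerability gives accuracy, vulnerability and apparent stability together.

\begin{corollary}[Every classifier with a small typical margin exhibits the paradox]\label{cor:paradox}
Let points with label $\ell$ be drawn from a distribution $\cD$ as in Definition~\ref{def:smac}, and let $f$ be a classifier which is not identically $\ell$.
Let $m$ be a median of $\dist(x,\{f\neq\ell\})$ for $x\sim\cU(\Ball^n_r(c))$, and let $0<\tau<m$.
Suppose that $u$, $\epsilon=m-\tau$ and $\delta$ satisfy the hypotheses of Theorem~\ref{thm:main}.
Then
\begin{align*}
P\big(x\sim\cD\suchthat f(x)=\ell\big)&\geq1-Ae^{-nm^2/(2r^2)},\\
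P\big(x\sim\cD\suchthat f(x+s)\neq\ell\text{ for some }s\in\Ball^n_{m+\tau}\big)&\geq1-Ae^{-n\tau^2/(2r^2)},\\
P\big(x\sim\cD,\ s\sim\cU(\Ball^n_\delta)\suchthat f(x+s)\neq\ell\big)&\leq Ae^{-n\tau^2/(2r^2)}+18\sqrt n\,\Big(1-\frac{u^2}{\delta^2}\Big)^{\frac n2}.
\end{align*}
\end{corollary}

When $A$, $r$ and $m$ are fixed, attacks of size just above $m$ therefore succeed at almost all data points.
In contrast, for any fixed $\delta<\sqrt{2rm+m^2}$, a union bound shows that exponentially many random perturbations are needed to have a constant chance of seeing one error.

\subsection{Lipschitz decision surfaces of any slope}

Write $x=(x_1,x')\in\Real\times\Real^{n-1}$.
In suitable coordinates, the general model of~\cite{sutton} is the classifier
\begin{equation}\label{eq:graph}
f=\Ind_{\{d_S>0\}},\qquad d_S(x)=x_1-\phi(x'),
\end{equation}
where $\phi$ is $L$-Lipschitz.
Call $-d_S(x)$ the \emph{depth} of $x$.
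The first two terms of the bound in \cite[Theorem~14]{sutton} add up to at least the probability of having depth at most $\delta\min\{L,1\}\sqrt{1+L^2}$.
That bound is therefore small only if typical depths exceed $L\delta$.
For SmAC data we can identify the depth which is really needed.

\begin{theorem}[The exact threshold for Lipschitz surfaces]\label{thm:lipschitz}
Let $f$ be given by~\eqref{eq:graph} with $L>0$, and let $\cD,u,\epsilon,\delta$ be as in Theorem~\ref{thm:main}.
If $0<\tau<\delta$ and $\eta\geq L\epsilon+2\tau$, then
\begin{align*}
&P\big(x\sim\cD,\ s\sim\cU(\Ball^n_\delta)\suchthat d_S(x)\leq-\eta\text{ and }f(x+s)\neq0\big)\\
&\qquad\leq\frac12\Big(1-\frac{\tau^2}{\delta^2}\Big)^{\frac n2}+18\sqrt n\,\Big(1+\frac{2r}{\tau}\Big)\Big(1-\frac{u^2}{\delta^2}\Big)^{\frac n2}.
\end{align*}
For fixed $r,\rho,\delta,L$ and $\eta>0$, the supremum of this probability over $\cD$ and $\phi$ tends to $0$ exponentially in $n$ if $\eta>L\epsilon_*$, and tends to $1$ if $\eta<L\epsilon_*$.
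\end{theorem}

The proof is in \ref{app:lipschitz}.
When $A$ is fixed, the required depth falls from $L\delta$ to less than $L\delta^2/(2r)$.

\subsection{General data distributions}

Theorem~\ref{thm:main} is a special case of a bound which holds for all densities.
For $0<u<\epsilon<\delta$, put
\begin{equation}\label{eq:Q}
Q=\frac{\delta^2+\epsilon^2-2\epsilon u}{\delta^2-\epsilon^2}=1+\frac{2\epsilon(\epsilon-u)}{\delta^2-\epsilon^2}.
\end{equation}

\begin{theorem}[Noise is harmless unless it dilutes the data]\label{thm:general}
Let $\cD$ have density $p$, let $q$ be any probability density on $\Real^n$, and let $0<u<\epsilon<\delta$.
Then every classifier $f$ satisfies
\[
\flip_{\epsilon,\delta}(f,\cD)\leq P\big(x\sim\cD,\ s\sim\cU(\Ball^n_\delta)\suchthat p(x)>Q^nq(x+s)\big)+17\sqrt n\,\Big(1-\frac{u^2}{\delta^2}\Big)^{\frac n2}.
\]
\end{theorem}

The classifier does not appear on the right hand side.
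The density $q$ serves as a model of the noisy data, and the first term is small unless the noise lowers the typical density by more than a factor $Q$ per dimension.
In \ref{app:upper} we deduce the theorem from the following geometric inequality, which is proved in \ref{app:twoset}.

\begin{theorem}[Separated sets contain few close pairs]\label{thm:twoset}
Let $0<u<\epsilon<\delta$, and let $E,F\subset\Real^n$ satisfy $\dist(E,F)\geq\epsilon$.
Then
\[
\frac{1}{V^n\delta^n}\int_E\int_F\Ind_{\{\|x-y\|\leq\delta\}}\,dy\,dx\leq2.1\sqrt n\,\Big(1-\frac{u^2}{\delta^2}\Big)^{\frac n2}\max\big\{|E|,\,Q^{-n}|F|\big\}.
\]
\end{theorem}

\subsection{Other domains and other noise}

The conclusion of~\cite{sutton} asks about other input domains.
For images the natural domain is a cube, where Theorem~\ref{thm:general} gives the following result. It is proved in \ref{app:cube}.

\begin{corollary}[Data in a cube]\label{cor:cube}
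Let $\cD$ have a density which is supported in $[0,1]^n$ and bounded by $A$.
Let $0<\epsilon<\delta$, and let $\sigma=\delta/\sqrt n$ be the size of the noise per coordinate.
Then every classifier $f$ satisfies
\[
\flip_{\epsilon,\delta}(f,\cD)\leq A^2e^{3\sigma n}\Big(1-\frac{\epsilon^2}{\delta^2}\Big)^{n}+17\sqrt n\,\Big(1-\frac{\epsilon^2}{4\delta^2}\Big)^{\frac n2}.
\]
Conversely, if $\sigma\leq1/4$ is fixed and $\epsilon^2/\delta^2\leq\sigma/2$, there are classifiers $f_n$ with $\flip_{\epsilon,\delta}(f_n,\cU([0,1]^n))\to1$.
\end{corollary}

For fixed $A$, the largest ratio $\delta/\epsilon$ tolerated by all classifiers thus lies between $1/\sqrt{3\sigma}$ and $\sqrt{2/\sigma}$.

Gaussian noise is covered too.
Condition~\eqref{eq:admissible} reads $\sqrt{r^2+\delta^2+2ru}\leq Q\rho$, so it remains true when $\delta$ is decreased towards $\epsilon$, and the bound only improves.
Noise with distribution $N(0,\sigma^2I)$ is uniform on a ball with independent random radius $\sigma\chi_{n+2}$.
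Theorem~\ref{thm:main} therefore holds for this noise after adding $P(\sigma^2\chi^2_{n+2}>\delta^2)$ to the bound.

\section{The threshold cannot be improved}\label{sec:sharp}

The next result, proved in \ref{app:sharp}, shows that the worst-case behaviour changes abruptly at the critical margin.

\begin{theorem}[The threshold and the rate are exact]\label{thm:sharp}
Fix $0<\rho\leq r$ and $0<\epsilon<\delta$.
\begin{enumerate}
\item[(a)] Suppose that $\epsilon<\epsilon_*$. For large $n$ there are SmAC distributions $\cD_n$ with radii $(r,\rho)$, and binary classifiers $f_n$ with margin at least $\epsilon$ at $\cD_n$-almost every point, such that $\flip_{\epsilon,\delta}(f_n,\cD_n)\to1$.
\item[(b)] Suppose that the number $u_0$ in~\eqref{eq:u0} is positive, and let $f=\Ind_{\{\|x\|>r+\epsilon\}}$. There is a constant $c_0=c_0(r,\epsilon,\delta)>0$ such that, for large $n$,
\[
\flip_{\epsilon,\delta}(f,\cU(\Ball^n_r))\geq\frac{c_0}{\sqrt n}\Big(1-\frac{u_0^2}{\delta^2}\Big)^{\frac n2}.
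\]
\end{enumerate}
\end{theorem}

Consequently, for each fixed $A\geq1$ and $\epsilon<\delta<\sqrt{2r\epsilon+\epsilon^2}$,
\[
\sup_{f,\cD}\ \flip_{\epsilon,\delta}(f,\cD)=n^{O(1)}\bigg(1-\Big(\frac{2r\epsilon+\epsilon^2-\delta^2}{2r\delta}\Big)^2\bigg)^{\frac n2},
\]
where $f$ ranges over all classifiers and $\cD$ over all SmAC distributions with radius $r$ and growth parameter $A$.
In this regime a sphere around the data is the worst decision surface, up to a polynomial factor.
For fixed $\rho<r$, the examples in part~(a) are different: the data form exponentially many small clusters, each with its own spherical decision surface.

\section{Discussion and relation to prior work}\label{sec:discussion}

\subsection{Random and adversarial perturbations}
Fawzi, Fawzi and Frossard~\cite{fawzi15} showed that a linear classifier tolerates random noise of order $\sqrt n$ times its margin.
Fawzi, Moosavi-Dezfooli and Frossard~\cite{fawzi16} extended this to boundaries with curvature at most of order $1/(n\epsilon)$, and other noise distributions are treated under a flatness assumption in~\cite{franceschi}.
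These papers and~\cite{sutton} are the closest to ours.
Where their geometric hypotheses hold, they give bounds at individual points, and for nearly flat surfaces they allow larger noise than Theorem~\ref{thm:main} does.
Neither advantage can be retained for arbitrary classifiers, by the example in the introduction and by Theorem~\ref{thm:sharp}.

\subsection{Results which hold for all classifiers}
The first two bounds in Corollary~\ref{cor:paradox} are instances of the concentration argument used in~\cite{gilmer,fff,shafahi}, and we claim no novelty for them.
Ford et al.~\cite{ford} use Gaussian isoperimetry to relate the error rate in noise of any classifier to its margin at \emph{noisy} points. For clean points they use a half-space model.
Theorem~\ref{thm:main} gives a rigorous link between the error rate in noise and the margin at clean points.
Randomised smoothing~\cite{cohen} works in the opposite direction, turning stability under noise into a margin for a modified classifier.
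Heat diffusion has been used to study the local geometry of decision boundaries in~\cite{georgiev}.

\subsection{Origins of the method}
Theorem~\ref{thm:twoset} is related to the Davies--Gaffney estimate for the heat flow between separated sets~\cite{gaffney,davies}.
That estimate involves $\sqrt{|E||F|}$, and using it in our argument would give the larger threshold $\delta\sqrt{(R-\rho)/R}$ in place of~\eqref{eq:critical}.

The interpolation between two sets used in \ref{app:twoset} is a Schr\"odinger bridge~\cite{leonard}, and the use of forward and backward diffusions for crossing estimates goes back to Lyons and Zheng~\cite{lyons}.
The identities in Lemma~\ref{lem:heat} are familiar in this theory.
The constant $\gamma$ corresponds to the conserved energy~\cite{conforti}, and the differential inequality is the one behind Costa's concavity of entropy power~\cite{costa,villani}, studied along bridges by Ripani~\cite{ripani}.
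We prove them in the form needed.
The additional step is Lemma~\ref{lem:compare}, which turns them into a sharp comparison with a Gaussian bridge.
The clusters in Theorem~\ref{thm:sharp}(a) are placed by Shannon's random coding argument~\cite{shannon}.

\section{Conclusion}\label{sec:conclusion}

For high dimensional data with a bounded density, apparent stability needs no regularity of the decision surface.
It holds for every classifier above the critical margin~\eqref{eq:critical}, and can fail below it.

Some questions remain.
For fixed $\rho<r$ we have found the exact threshold, but we do not claim that the exponential rate above it is optimal.
The critical margin approaches $\delta$ as $\rho\to0$, so for data very close to a low dimensional set, a large gap between random and adversarial perturbations needs further assumptions.
Finally, we have not addressed the results of~\cite{sutton} on the computability and universality of attacks.

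\appendix

\section{Proof of Theorem~\ref{thm:twoset}}\label{app:twoset}

We join $E$ to $F$ by a path of probability densities built from the heat flow.
If there were too many close pairs, this path would be too short to cover the distance $\epsilon$.

\subsection{The heat flow between two sets}

Let $H_t$ denote convolution with $(n/(2\pi t))^{n/2}e^{-n\|z\|^2/(2t)}$, so that $\partial_tH_t=\frac1{2n}\Delta H_t$.

\begin{lemma}[Estimates along the heat flow]\label{lem:heat}
Let $E,F$ be bounded sets of positive volume with $\dist(E,F)\geq\epsilon$.
Let $T>0$ and $Z=\int_FH_T\Ind_E$.
There are a constant $\gamma$ and non-negative $C^1$ functions $\alpha,\beta$ on $(0,T)$ such that
\begin{gather}
\gamma^2\leq\alpha\beta,\qquad\alpha'\leq-(\alpha+\gamma)^2,\label{eq:ode}\\
\int_0^T\alpha\,dt\leq\frac2n\log\frac{|F|}{Z},\qquad\int_0^T\beta\,dt\leq\frac2n\log\frac{|E|}{Z},\label{eq:costs}\\
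\int_0^T\sqrt{\alpha+\beta-2\gamma}\,dt\geq2\epsilon.\label{eq:length}
\end{gather}
\end{lemma}

\begin{proof}
For $0<t<T$, put $U=H_t\Ind_E$, $W=H_{T-t}\Ind_F$, $\psi=\frac1n\log U$ and $\chi=\frac1n\log W$.
By the semigroup property, $\mu_t=UW/Z$ is a probability density.
Write $\langle\cdot\rangle$ for the average with respect to $\mu_t$, and define
\[
\alpha=\langle\|\nabla\psi\|^2\rangle,\qquad\beta=\langle\|\nabla\chi\|^2\rangle,\qquad\gamma=\langle\nabla\psi\cdot\nabla\chi\rangle.
\]
Since $E$ and $F$ are bounded, $\psi$, $\chi$ and their derivatives grow at most polynomially in space, and $\mu_t$ has Gaussian decay, locally uniformly in $t\in(0,T)$.
This justifies the differentiations and integrations by parts below.

The Cauchy--Schwarz inequality gives $\gamma^2\leq\alpha\beta$.
Moreover $\gamma$ is constant in time, because
\[
n^2Z\gamma=\int\nabla U\cdot\nabla W=-\int W\Delta U=-\int_F\Delta H_T\Ind_E.
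\]
The heat equation gives
\[
\partial_t\psi=\frac{\Delta\psi}{2n}+\frac{\|\nabla\psi\|^2}{2},\qquad
\partial_t\chi=-\frac{\Delta\chi}{2n}-\frac{\|\nabla\chi\|^2}{2},\qquad
\partial_t\mu_t=\frac12\operatorname{div}\big(\mu_t(\nabla\psi-\nabla\chi)\big).
\]
Hence, for a function $h$ of space and time,
\begin{equation}\label{eq:rules}
\frac{d}{dt}\langle h\rangle=\Big\langle\partial_th+\frac12\nabla h\cdot(\nabla\chi-\nabla\psi)\Big\rangle,\qquad
\langle\Delta h\rangle=-n\big\langle\nabla h\cdot(\nabla\psi+\nabla\chi)\big\rangle.
\end{equation}

First take $h=\|\nabla\psi\|^2$.
It satisfies $\partial_th=\frac1{2n}\Delta h+\nabla\psi\cdot\nabla h-\frac1n\|\nabla^2\psi\|_{\mathrm{HS}}^2$, where the last norm is the Hilbert--Schmidt norm.
In~\eqref{eq:rules} the terms containing $\nabla h$ cancel, leaving
\[
\alpha'=-\frac1n\big\langle\|\nabla^2\psi\|_{\mathrm{HS}}^2\big\rangle\leq-\frac1{n^2}\langle\Delta\psi\rangle^2=-(\alpha+\gamma)^2.
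\]

Next, taking $h=\psi$ and $h=\chi$ gives $\langle\psi\rangle'=-\alpha/2$ and $\langle\chi\rangle'=\beta/2$.
Since $U\leq1$, Jensen's inequality shows that, at every time,
\[
0\leq-n\langle\psi\rangle=\langle\log(1/U)\rangle\leq\log\langle1/U\rangle=\log(|F|/Z).
\]
Similarly $0\leq-n\langle\chi\rangle\leq\log(|E|/Z)$.
Integrating the two derivatives proves~\eqref{eq:costs}.

Finally, the first identity in~\eqref{eq:rules} applies to the bounded $1$-Lipschitz function $h=\min\{\dist(\cdot,E),\epsilon\}$, and gives $\langle h\rangle'\leq\frac12\sqrt{\alpha+\beta-2\gamma}$.
The heat semigroup is strongly continuous on $L^2$.
Thus $\mu_t$ converges in $L^1$ to a density carried by $E$ as $t\to0$, and to a density carried by $F$ as $t\to T$.
The corresponding limits of $\langle h\rangle$ are $0$ and $\epsilon$, which proves~\eqref{eq:length}.
\end{proof}

\subsection{Comparison with the case of equality}

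For $0<t_0<t_1$, put $D=t_1-t_0$ and
\[
k(t)=\sqrt{\frac{t+t_0}{t+t_1}},\qquad
\alpha_*=\frac{1}{Dk^2}=\frac1D+\frac1{t+t_0},\qquad
\beta_*=\frac{k^2}{D}=\frac1D-\frac1{t+t_1},\qquad
\gamma_*=-\frac1D.
\]
The triple $(\alpha_*,\beta_*,\gamma_*)$ gives equality in both parts of~\eqref{eq:ode}.
The function $k$ is increasing on $[0,T]$, with values in $(0,1)$.
For the rest of this appendix, integrals in time are over $(0,T)$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\alpha,\beta$ be non-negative $C^1$ functions on $(0,T)$ and let $\gamma$ be a constant, satisfying~\eqref{eq:ode}.
If $\int\alpha<\int\alpha_*$ and $\int\beta<\int\beta_*$, then
\[
\int\sqrt{\alpha+\beta-2\gamma}<\int\sqrt{\alpha_*+\beta_*-2\gamma_*}.
\]
\end{lemma}

\begin{proof}
We use the following observation twice.
Suppose that an integrable function $g$ is the product of a positive function and a non-increasing function, and that $\int g<0$.
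There is a $t_*\in[0,T]$ with $g\geq0$ before $t_*$ and $g\leq0$ after it.
So, for any positive non-decreasing function $\Omega$ on $[0,T]$,
\begin{equation}\label{eq:crossing}
\int\Omega g\leq\Omega(t_*)\int g<0.
\end{equation}

Write $\hat\alpha=\alpha-\alpha_*$, $\hat\beta=\beta-\beta_*$ and $\hat\gamma=\gamma-\gamma_*$.
The function
\[
w=(t+t_0)^2(\hat\alpha+\hat\gamma)=(t+t_0)^2(\alpha+\gamma)-(t+t_0)
\]
is non-increasing, since~\eqref{eq:ode} gives $w'\leq-\big((t+t_0)(\alpha+\gamma)-1\big)^2$.
Also, $\gamma^2\leq\alpha\beta$ implies $k^4\alpha+2k^2\gamma+\beta\geq0$, while $k^4\alpha_*+2k^2\gamma_*+\beta_*=0$.
Subtracting,
\begin{equation}\label{eq:psd}
-\hat\beta\leq k^4\hat\alpha+2k^2\hat\gamma.
\end{equation}

We claim that $\hat\gamma\geq0$.
Otherwise~\eqref{eq:crossing} applies to $g=\hat\alpha+\hat\gamma=w/(t+t_0)^2$ with $\Omega=k^4$, and~\eqref{eq:psd} gives
\[
-\int\hat\beta\leq\int k^4(\hat\alpha+\hat\gamma)+\hat\gamma\int(2k^2-k^4)<0.
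\]
This contradicts $\int\hat\beta<0$.
It follows from the claim that $(t+t_0)^2\hat\alpha=w-(t+t_0)^2\hat\gamma$ is non-increasing, so~\eqref{eq:crossing} applies to $g=\hat\alpha$.

We have $\sqrt{\alpha_*+\beta_*-2\gamma_*}=(k+k^{-1})/\sqrt D$.
With $\omega=k/(1+k^2)\leq\frac12$, concavity of the square root gives
\[
\sqrt{\alpha+\beta-2\gamma}-\sqrt{\alpha_*+\beta_*-2\gamma_*}\leq\frac{\sqrt D}{2}\,\omega\,(\hat\alpha+\hat\beta-2\hat\gamma).
\]
Write $\omega\hat\beta=\frac12\hat\beta+(\frac12-\omega)(-\hat\beta)$ and use~\eqref{eq:psd} on the last term.
Since $\omega(1-k^4)=k-k^3$ and $\omega(1+k^2)=k$, this gives
\[
\omega\,(\hat\alpha+\hat\beta-2\hat\gamma)\leq\tfrac12\hat\beta+\big(k-k^3+\tfrac12k^4\big)\hat\alpha-(2k-k^2)\hat\gamma.
\]
The first term on the right has negative integral, and the third is non-positive.
The coefficient of $\hat\alpha$ is positive and increasing in $t$, because its derivative in $k$ is $(1-k)^2(1+2k)$.
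By~\eqref{eq:crossing}, the second term also has negative integral.
\end{proof}

\subsection{Completion of the proof}

By monotone convergence, we may assume that $E$ and $F$ are bounded and have positive volume.
Choose
\[
a=\frac{\delta^2-\epsilon^2}{2(\epsilon-u)},\qquad
\lambda=1+\frac ua,\qquad
T=\frac{\delta^2-u^2}{\lambda},\qquad
t_1=\frac{T}{\lambda-1},\qquad
\frac1{t_0}=\frac1{t_1}+\frac1{a^2}.
\]
Then $Q=1+\epsilon/a$, $t_0t_1/D=a^2$ and $1/D=1/t_1+a^2/t_1^2$.
In particular,
\[
T^2/D=(\lambda-1)T+u^2=\delta^2-T.
\]
The function $b(t)=\sqrt{(t+t_0)(t+t_1)/D}$ satisfies $b(0)=a$ and
\[
b(T)^2=\lambda a^2+\lambda T\Big(1+\frac{a^2}{t_1}\Big)=\lambda^2a^2+\lambda T=a^2+2au+\delta^2=(a+\epsilon)^2.
\]
It also satisfies $2b'=(k+k^{-1})/\sqrt D$ and $2b'/b=\alpha_*-\beta_*$.
Therefore, with $B=\delta^2/T-1-\log\lambda$,
\[
\int\sqrt{\alpha_*+\beta_*-2\gamma_*}=2\epsilon,\qquad
\int\beta_*=\frac TD-\log\lambda=B,\qquad
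\int\alpha_*=B+2\log Q.
\]

Apply Lemma~\ref{lem:heat} with this $T$.
By~\eqref{eq:length}, the conclusion of Lemma~\ref{lem:compare} fails.
Hence either $\int\beta\geq B$ or $\int\alpha\geq B+2\log Q$, and in both cases~\eqref{eq:costs} gives
\[
Z\leq e^{-nB/2}M,\qquad\text{where }M=\max\{|E|,Q^{-n}|F|\}.
\]
For $\|x-y\|\leq\delta$, the kernel of $H_T$ is at least $(n/(2\pi T))^{n/2}e^{-n\delta^2/(2T)}$.
Thus
\[
\int_E\int_F\Ind_{\{\|x-y\|\leq\delta\}}\,dy\,dx
\leq\Big(\frac{2\pi T}{n}\Big)^{\frac n2}e^{\frac{n\delta^2}{2T}}Z
\leq\Big(\frac{2\pi e\lambda T}{n}\Big)^{\frac n2}M.
\]
The theorem follows, because $\lambda T=\delta^2-u^2$ and Stirling's inequality gives
\[
\frac{(2\pi e/n)^{n/2}}{V^n}=\Gamma\Big(\frac n2+1\Big)\Big(\frac{2e}{n}\Big)^{\frac n2}\leq\sqrt{\pi n}\,e^{1/(6n)}\leq2.1\sqrt n.
\]

\section{Proofs of the bounds for arbitrary classifiers}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:general}}

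Put $\kappa=2.1\sqrt n\,(1-u^2/\delta^2)^{n/2}$, and first consider any sets with $\dist(E,F)\geq\epsilon$.
For all $x,y$,
\[
p(x)\,\Ind_{\{p(x)\leq Q^nq(y)\}}\leq\min\{p(x),Q^nq(y)\}=\int_0^\infty\Ind_{\{p(x)>t\}}\Ind_{\{Q^nq(y)>t\}}\,dt.
\]
Apply Theorem~\ref{thm:twoset} to $E\cap\{p>t\}$ and $F\cap\{Q^nq>t\}$, and integrate in $t$. This gives
\begin{equation}\label{eq:layer}
P\big(x\in E,\ x+s\in F,\ p(x)\leq Q^nq(x+s)\big)
\leq\kappa\int_0^\infty\big(|\{p>t\}|+Q^{-n}|\{Q^nq>t\}|\big)\,dt=2\kappa.
\end{equation}

Now let $J$ be a uniformly random subset of the labels, independent of $x$ and $s$.
The sets $E_J=\{m_f\geq\epsilon,\ f\in J\}$ and $F_J=\{f\notin J\}$ are at distance at least $\epsilon$.
If $m_f(x)\geq\epsilon$ and $f(x+s)\neq f(x)$, then the probability over $J$ that $x\in E_J$ and $x+s\in F_J$ is $\frac14$.
Averaging~\eqref{eq:layer} over $J$ therefore gives
\[
P\big(m_f(x)\geq\epsilon,\ f(x+s)\neq f(x),\ p(x)\leq Q^nq(x+s)\big)\leq8\kappa.
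\]
Since $8\times2.1<17$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:main}}

We may take $c=0$.
Let $b=\sqrt{r^2+\delta^2+2ru}$, and let $q$ be the uniform density on $\Ball^n_b$.
Condition~\eqref{eq:admissible} says that $b\leq Q\rho$, so $Q^nq\geq1/(V^n\rho^n)$ on $\Ball^n_b$.
The event $p(x)>Q^nq(x+s)$ therefore forces $\|x+s\|>b$.
As $\|x\|\leq r$ and $\|s\|\leq\delta$, it then forces $x\cdot s>ru$, and hence $s\cdot x/\|x\|>u$.
By~\eqref{eq:cap} its probability is at most $\frac12(1-u^2/\delta^2)^{n/2}$, and Theorem~\ref{thm:general} gives the bound.

The left hand side of~\eqref{eq:admissible} is strictly increasing in $u$, and the right hand side is decreasing.
A solution $u\in(0,\epsilon)$ therefore exists precisely when $(\delta^2-\epsilon^2)R<\rho(\delta^2+\epsilon^2)$, which rearranges to $\epsilon>\epsilon_*$.

For the value~\eqref{eq:explicit}, we have $Q\rho=r+\epsilon$ by~\eqref{eq:Q}, and $u\leq u_0$ because $\rho\leq r$.
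Since $r^2+\delta^2+2ru_0=(r+\epsilon)^2$, it follows that $b\leq Q\rho$.

\subsection{Proof of Corollary~\ref{cor:paradox}}

L\'evy's inequality~\cite[Section~2.1]{ledoux} states that a $1$-Lipschitz function $h$ on the unit sphere of $\Real^{n+2}$, with median $m$, satisfies $P(h\geq m+t)\leq e^{-nt^2/2}$ and $P(h\leq m-t)\leq e^{-nt^2/2}$.
The first $n$ coordinates of a uniform point on this sphere are uniform on $\Ball^n_1$.
After rescaling and using the density bound, the function $h=\dist(\cdot,\{f\neq\ell\})$ satisfies
\[
P\big(x\sim\cD\suchthat\pm(h(x)-m)\geq t\big)\leq Ae^{-nt^2/(2r^2)}
\]
for either choice of sign.
The first claim follows because $h(x)>0$ implies $f(x)=\ell$.
The second follows because $h(x)<m+\tau$ implies that a suitable attack exists.
For the third, $h(x)>\epsilon$ implies both $f(x)=\ell$ and $m_f(x)\geq\epsilon$, so Theorem~\ref{thm:main} applies.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

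\subsection{Margins below the threshold}

Part~(a) follows from the next lemma on taking $\cD_n=\cU(G_n)$ and $f_n=\Ind_{\{\dist(\cdot,G_n)>\epsilon\}}$.

\begin{lemma}[Sets from which the noise escapes]\label{lem:escape}
Fix $0<\rho\leq r$, $\delta>0$ and $0<\epsilon<\epsilon_*$.
For each $n$, let $s\in\Real^n$ be a rotation invariant random vector, with $\|s\|\to\delta$ in probability.
For large $n$ there are sets $G_n\subset\Ball^n_r$ with $|G_n|\geq V^n\rho^n$ such that $P(\dist(x+s,G_n)>\epsilon)\to1$, where $x\sim\cU(G_n)$ is independent of $s$.
\end{lemma}

\begin{proof}
If two independent rotation invariant vectors have norms bounded in probability, their inner product tends to $0$ in probability.
For $\rho=r$ we may therefore take $G_n=\Ball^n_r$, since then $\|x+s\|\to R=r+\epsilon_*$.

Suppose that $\rho<r$, and put $a=\rho\delta/\sqrt{R^2-\rho^2}$.
Then $a<\rho$ and
\[
\sqrt{a^2+\delta^2}=aR/\rho=a+\epsilon_*.
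\]
Since $\epsilon<\epsilon_*$, we can choose $r'\in(\rho,r)$ such that $R'=\sqrt{r'^2+\delta^2}$ exceeds $\rho(a+\epsilon)/a$.
Let $N=\lceil2(\rho/a)^n\rceil$, and sample centres $c_1,\dots,c_N$ independently and uniformly from the sphere of radius $\sqrt{r'^2-a^2}$ about the origin.
Let $x=c_I+z$, where the index $I$ is uniform and $z\sim\cU(\Ball^n_a)$, with all choices independent.
Then, in probability,
\[
\|x\|\to r',\qquad\|x+s\|\to R',\qquad\|x+s-c_I\|\to a+\epsilon_*.
\]

A spherical cap in $\Real^n$ of angular radius $\vartheta<\pi/2$ has relative area at most $\sin^{n-1}\vartheta$.
This follows from substituting $\sin\theta=v\sin\vartheta$ in $\int_0^\vartheta\sin^{n-2}\theta\,d\theta$.
For $\|y\|>t$, the ball $\Ball^n_t(y)$ lies in a cone of half-angle $\arcsin(t/\|y\|)$, and so
\[
P(\|c_j-y\|\leq t)\leq(t/\|y\|)^{n-1}.
\]
Fix $r''\in(\rho,r')$ and $R''\in(\rho(a+\epsilon)/a,R')$.
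Given $I$, the centres $c_j$ with $j\neq I$ are independent of $(x,s)$.
The probability that one of them is within distance $a$ of $x$, or within distance $a+\epsilon$ of $x+s$, is therefore at most
\[
o(1)+N\Big(\frac{a}{r''}\Big)^{n-1}+N\Big(\frac{a+\epsilon}{R''}\Big)^{n-1}=o(1).
\]

Let $G_n$ be the set of points of $\Ball^n_r$ which lie in exactly one of the balls $\Ball^n_a(c_j)$.
We have shown that the event
\[
x\in G_n\quad\text{and}\quad\dist(x+s,G_n)>\epsilon
\]
has probability tending to $1$.
Fix centres for which its conditional probability also tends to $1$.
On $G_n$, the density of $x$ is the constant $1/(NV^na^n)$.
Hence $|G_n|\geq\frac12NV^na^n\geq V^n\rho^n$ for large $n$, and conditioning on $x\in G_n$ makes $x$ uniform on $G_n$.
\end{proof}

\subsection{The rate above the threshold}

The classifier in part~(b) has margin at least $\epsilon$ throughout $\Ball^n_r$.
For a constant $K>0$, let $v=u_0+K/n$ and $h=\sqrt{\delta^2-(v+1/n)^2}$, which is positive for large $n$ because $u_0<\epsilon<\delta$.
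Write $s=s_\parallel x/\|x\|+s_\perp$ with $s_\perp\cdot x=0$, and consider the event
\[
\|x\|\geq(1-\tfrac1n)r,\qquad v\leq s_\parallel\leq v+\tfrac1n,\qquad(1-\tfrac1n)h\leq\|s_\perp\|\leq h.
\]
Every such $s$ lies in $\Ball^n_\delta$.
Using $r^2+2ru_0+\delta^2=(r+\epsilon)^2$, on this event we have
\[
\|x+s\|^2\geq(r+\epsilon)^2+\frac2n\big(rK-r(r+u_0)-(\delta^2-u_0^2)-u_0\big)+O(n^{-2}).
\]
Choose $K$ so that the bracket is positive. The label then changes on this event for all large $n$.
The event has probability
\[
\big(1-(1-\tfrac1n)^n\big)\big(1-(1-\tfrac1n)^{n-1}\big)\frac{V^{n-1}h^{n-1}}{nV^n\delta^n}.
\]
Part~(b) follows, because $V^{n-1}/V^n\sim\sqrt{n/(2\pi)}$ and $h^2=\delta^2-u_0^2-O(1/n)$.

\section{Proof of Theorem~\ref{thm:lipschitz}}\label{app:lipschitz}

\subsection{The upper bound}

Cover the range of $x_1$ on $\Ball^n_r(c)$ by at most $1+2r/\tau$ intervals $[z_j,z_j+\tau]$, and put
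\[
E_j=\{x\suchthat d_S(x)\leq-\eta,\ z_j\leq x_1\leq z_j+\tau\},\qquad
F_j=\{y\suchthat d_S(y)>0,\ y_1\leq z_j+2\tau\}.
\]
For $x\in E_j$ and $y\in F_j$,
\[
\eta<d_S(y)-d_S(x)\leq2\tau+L\|y-x\|,
\]
and so $\|y-x\|>\epsilon$.
Theorem~\ref{thm:main}, applied to the classifier $\Ind_{F_j}$, bounds $P(x\in E_j,\ x+s\in F_j)$ by $18\sqrt n\,(1-u^2/\delta^2)^{n/2}$.
If $d_S(x)\leq-\eta$ and $f(x+s)\neq0$, then either $s_1>\tau$, or $x\in E_j$ and $x+s\in F_j$ for some $j$.
Summing over $j$ and using~\eqref{eq:cap} proves the inequality.

If $\eta>L\epsilon_*$, choose $\epsilon\in(\epsilon_*,\min\{\delta,\eta/L\})$, and then choose $u$ and $\tau$ small enough.
The resulting bound is exponentially small.

\subsection{The converse}

Let $\eta<L\epsilon_*$, and choose $\epsilon\in(\eta/L,\epsilon_*)$ and $0<\tau<L\epsilon-\eta$.
Write $s=(s_1,s')$.
The vector $s'$ is rotation invariant in $\Real^{n-1}$, and $s_1\to0$ and $\|s'\|\to\delta$ in probability.

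If $\rho=r$, take $x\sim\cU(\Ball^n_r)$ and $\phi(x')=\eta+\tau-L\max\{\|x'\|-r,0\}$.
Then $d_S(x)\to-\eta-\tau$ and $d_S(x+s)\to L\epsilon_*-\eta-\tau>0$ in probability, as required.

If $\rho<r$, choose $\rho<\rho'<r'<r$ such that $\epsilon$ is still below the critical margin for the radii $(r',\rho')$.
Decrease $\tau$ so that $r'^2+\tau^2\leq r^2$.
Let $G\subset\Real^{n-1}$ be the set provided by Lemma~\ref{lem:escape} for these radii and the noise $s'$, and take
\[
\cD=\cU([-\tau,0]\times G),\qquad\phi(x')=\eta-L\dist(x',G).
\]
For large $n$ we have $\tau V^{n-1}\rho'^{\,n-1}\geq V^n\rho^n$, so $\cD$ is SmAC with radii $(r,\rho)$.
Every data point satisfies $d_S(x)\leq-\eta$.
With probability tending to $1$, we also have $d_S(x+s)\geq s_1-\tau-\eta+L\epsilon>0$.

\section{Proof of Corollary~\ref{cor:cube}}\label{app:cube}

Let $d(y)=\dist(y,[0,1])$ for $y\in\Real$.
We apply Theorem~\ref{thm:general} with $u=\epsilon/2$, for which $Q^{-1}=1-\epsilon^2/\delta^2$, and with
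\[
q(y)=(1+2\sigma)^{-n}\exp\Big(-\frac1\sigma\sum_{i=1}^nd(y_i)\Big).
\]
By Markov's inequality, it suffices to show that $\mathbb E[p(x)/q(x+s)]\leq A^2e^{3\sigma n}$.
This expectation is at most $A^2(1+2\sigma)^n\,\mathbb E\Psi(s)$, where $\Psi$ is the convex function
\[
\Psi(s)=\int_{[0,1]^n}\exp\Big(\frac1\sigma\sum_{i=1}^nd(x_i+s_i)\Big)\,dx.
\]

Let $\tilde g$ be a standard Gaussian vector in $\Real^{n+2}$, and let $g$ consist of its first $n$ coordinates.
We may take $s=\delta g/\|\tilde g\|$, and then $s$ is independent of $\|\tilde g\|$.
Thus $\mathbb E[\sigma g\mid s]=\lambda s$ with $\lambda=\mathbb E\|\tilde g\|/\sqrt n$.
The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|\tilde g\|\leq1$, so $(\mathbb E\|\tilde g\|)^2\geq n+1$ and $\lambda\geq1$.
Since $\mathbb Es=0$, convexity gives $\mathbb E\Psi(s)\leq\mathbb E\Psi(\lambda s)\leq\mathbb E\Psi(\sigma g)$.
The last expectation is a product over the coordinates, and
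\[
\int_0^1e^{d(x_1+\sigma g_1)/\sigma}\,dx_1\leq1+\int_0^{\sigma|g_1|}(e^{v/\sigma}-1)\,dv=1+\sigma\big(e^{|g_1|}-1-|g_1|\big).
\]
If $\Phi$ is the standard Gaussian distribution function, the last bracket has mean $2\sqrt e\,\Phi(1)-1-\sqrt{2/\pi}<1$.
Hence $\mathbb E\Psi(s)\leq(1+\sigma)^n$, and the upper bound follows from $(1+2\sigma)(1+\sigma)\leq e^{3\sigma}$.

For the converse, let $f_n$ be the indicator function of the set of points at distance more than $\epsilon$ from the cube.
It has margin at least $\epsilon$ on the cube.
For $x\sim\cU([0,1]^n)$ and $\sigma\leq1/4$, the law of large numbers gives
\[
\frac1n\dist\big(x+\sigma g,[0,1]^n\big)^2\to\mathbb E\,d(x_1+\sigma g_1)^2\geq\frac{\sigma^3}{3}\,\mathbb E\big[|g_1|^3\Ind_{\{|g_1|\leq4\}}\big]>0.52\,\sigma^3
\]
in probability.
Since $\|s-\sigma g\|/\sqrt n\to0$ in probability, the same limit holds with $s$ in place of $\sigma g$.
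By assumption $\epsilon^2/n\leq\sigma^3/2$, so the label changes with probability tending to $1$.

\end{document}
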